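# How Much Computational Delay Is Too Much? A 2π Limit for Regular Clocks and Model-Free Local Tracking Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning-based control, a prediction reaches the plant one computation time $\Delta$ late and is then held constant. The guarantees of Dai et al. (2023) for Gaussian process (GP) models require $L_f\Delta<1/2$, where $L_f$ is the Lipschitz constant of the dynamics. We determine the actual limit when predictions are released on a regular clock, for plants in controllable canonical form with at least two inputs, scalar feedback gains and exact state measurements. For first-order plants with gain $\lambda$, the limit is exactly $\Delta\sqrt{L_f^2-\lambda^2}=2\pi$. For every order, it is $L_f\Delta=2\pi+O(\Delta)$ as $\Delta\to0$.

We then show that smooth plants can be controlled up to this limit without any model, by a periodic linear rule whose scalar coefficients do not depend on the dimension. With two cycle lengths instead of one, such a rule exists for every value of $L_f\Delta$. For affine first-order plants, this guarantee is global and its transient bound is independent of the dimension. Nonlinear plants require slow references and small initial errors, and plants of higher order require a sufficiently small $\Delta$.

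**Keywords:** learning-based control, computational delay, Gaussian process regression, fundamental limits, periodic control

## 1 Introduction

Learned models are widely used to compensate unknown dynamics. GP regression is a common choice because its error bounds (Lederer et al., 2019) yield tracking guarantees, also when data are collected online (Umlauft and Hirche, 2020). However, evaluating and updating such a model takes time. Dai et al. (2023) include this time in the analysis and obtain tracking bounds that grow with both the model error and the delay, provided that $L_f\Delta<1/2$. Networked architectures are treated by Dai et al. (2026). These sufficient conditions leave two questions open. Is there a delay beyond which no learning method can track? And how good must the model be to tolerate a delay close to it?

Classical sampled-data theory gives partial answers. Linear systems can lose controllability at isolated sampling periods (Kalman et al., 1963). For known nonlinear systems, predictors compensate long delays once a stabilizing sampled-data feedback is available (Karafyllis and Krstic, 2012). For unknown scalar dynamics with $|f(x)|\le L|x|+c$, global stabilization is possible if $L\Delta<\log4$ and impossible above a larger constant (Xue and Guo, 2002). These results do not identify the limit for Lipschitz dynamics with several inputs.

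It is also known that periodic linear controllers (Khargonekar et al., 1985) and generalized holds (Kabamba, 1987) handle more uncertainty than time-invariant feedback. In particular, Miller (2003) stabilizes compact families of unknown plants by alternating estimation and control phases. That design relies on fast sampling, and generalized holds vary the input between samples. A computational delay rules out both. In discrete time, the known results are negative. Linear dynamic feedback does not suffice for robust stabilization in general (Shakouri et al., 2026), and every algorithm can be forced into a transient that is exponential in the dimension (Chen and Hazan, 2021).

We address both questions for the architecture of Dai et al. (2023), with a designed clock. First, we locate the critical delay of a regular clock for globally Lipschitz dynamics, exactly for first-order plants and asymptotically for every order. Second, and as our main result, we show that smooth dynamics need no model to reach this limit locally. Moreover, the restriction on $L_f\Delta$ disappears if the controller occasionally waits slightly longer. To our knowledge, this gives the first linear controller that stabilizes all fully actuated linear plants of bounded norm, in all dimensions, with piecewise constant inputs and an arbitrarily long time between updates.

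Section 2 describes the setting, and Section 3 determines the critical delay. The model-free compensator follows in Section 4, an example in Section 5, and conclusions in Section 6. The proofs are collected in the appendices.

## 2 Problem Setting

We consider the plant

$$\dot q_1=q_2,\quad\dots,\quad\dot q_m=f(x)+u,\qquad x=[q_1^T,\dots,q_m^T]^T,\quad q_i,u\in\mathbb R^n.\tag{1}$$

All norms of vectors and matrices are Euclidean or induced by the Euclidean norm.

**Assumption 1.** The function $f:\mathbb R^{mn}\to\mathbb R^n$ is Lipschitz continuous with constant $L_f>0$.

Compact domains are discussed after Theorem 2. The reference $x_d$ is continuously differentiable and satisfies $\dot q_{d,i}=q_{d,i+1}$ for $i<m$, as well as $\|\dot x_d\|\le F_d$. With $e=x-x_d$ and $e_i=q_i-q_{d,i}$, the control law

$$u=\dot q_{d,m}-\hat f(t)-\sum_{i=1}^m\lambda_ie_i$$

leads to

$$\dot e=Ae+B\big(f(x)-\hat f(t)\big).\tag{2}$$

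Here $B=[0,\dots,0,I_n]^T$, and $A$ is the block companion matrix with last block row $[-\lambda_1I_n,\dots,-\lambda_mI_n]$.

**Assumption 2.** The scalar gains $\lambda_i$ are fixed and make $A$ Hurwitz.

The gains are therefore positive, but they need not dominate $L_f$. The linear feedback runs without delay, whereas the compensation $\hat f$ is restricted as follows.

**Assumption 3.** Exact measurements are taken at times $0=t_0<t_1<\cdots$. On the cycle $[t_k,t_{k+1})$, the compensation has a constant value $\hat f_k$, computed from the measurements up to $t_{k-1}$. The clock is either *regular*, with $t_k=k\Delta$, or *irregular*, with cycle lengths $\Delta$ and $\tau\Delta$ in an order chosen in advance by the designer. Here $\tau>1$ is a fixed irrational number.

Any algorithm whose computation time is at most $\Delta$ can run on either clock by withholding its result until the next tick. The ratio $\tau$ may be arbitrarily close to one.

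We abbreviate

$$\lambda=\lambda_m,\qquad\bar\lambda^2=\sum_i\lambda_i^2,\qquad\omega=\frac{2\pi}{\Delta},\qquad\omega_\lambda=\sqrt{\omega^2+\lambda^2},\qquad\theta=(\omega_\lambda+\lambda)\Delta.$$

Note that $\theta\ge2\pi$ depends only on $\lambda\Delta$.

To treat all orders at once, we use a filtered error of the kind common in integral sliding mode control:

$$s=e_m-\zeta,\qquad\dot\zeta=\lambda s-\sum_i\lambda_ie_i,\qquad\zeta(0)=0.$$

This linear filter runs with the feedback, and $s$ is measured together with $x$. For $m=1$ it is unnecessary, because $s=e$. With $r=x-Bs$, we obtain

$$\dot s=-\lambda s+f(r+Bs)-\hat f(t).\tag{3}$$

The difference $r-x_d=e-Bs$ satisfies $\frac{d}{dt}(r-x_d)=A(r-x_d)+Gs$ with $G=(A+\lambda I)B$. Hence, if $e_i(0)=0$ for $i<m$, then

$$\|e(t)\|\le\gamma_0\max_{[0,t]}\|s\|,\qquad\|\dot r(t)\|\le F_d+\gamma_1\max_{[0,t]}\|s\|,\tag{4}$$

where

$$\gamma_0=1+\int_0^\infty\|\mathrm e^{At}G\|\,dt,\qquad\gamma_1=\|G\|+\int_0^\infty\|A\mathrm e^{At}G\|\,dt.$$

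These constants do not depend on $n$. For $m=1$, they equal $\gamma_0=1$ and $\gamma_1=0$.

We call $L_f$ *tolerable* if there is a constant $C$ such that, for every $f$ satisfying Assumption 1 and every reference, some compensation on the regular clock ensures $\sup_t\|e(t)\|\le CF_d$ from $e(0)=0$. The compensation may use full knowledge of $f$. Our first goal is to find the supremum $L^*(\Delta)$ of the tolerable values.

## 3 Tracking Error Bounds up to the Critical Delay

An obstruction that affects every learning method is derived in Section 3.1. It is matched in Section 3.2 by a compensator based on a learned model.

### 3.1 A Limit for Every Learning Method

A signal that is constant on each regular cycle has no component at the frequency $\omega$. A plant that oscillates near this frequency is therefore hard to influence, which leads to the following bounds.

**Theorem 1.** Let $n\ge2$, let Assumption 2 hold, and let the clock be regular. In each case below, there is a linear $f$ satisfying Assumption 1 and, for every $F_d>0$, a reference of constant speed $F_d$, such that the stated bound holds for every sequence $\hat f_0,\hat f_1,\dots$.

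(a) If $L_f^2\ge\omega^2+\bar\lambda^2$, then for all $k$,

$$\max_{t\le t_k}\|e(t)\|\ge\frac{\lambda_1}{2\omega}F_d\,t_k.$$

(b) If $m=1$ and $\lambda\le L_f<\omega_\lambda$, then

$$\sup_{t\ge0}\|e(t)\|\ge\frac{1}{2\theta}\,\frac{L_fF_d\Delta}{\omega_\lambda-L_f}.$$

Part (a) is the pathological sampling of Kalman et al. (1963) in a tracking problem. The error is proportional to the distance covered by the reference, however slowly it moves. Part (b) shows how the error diverges as the limit is approached.

### 3.2 Performance Guarantees with Learned Models

Nonlinear plants might be expected to produce obstructions at much shorter delays. The next lemma excludes this.

**Lemma 1.** Let $\varphi:\mathbb R^n\to\mathbb R^n$ be $L_f$-Lipschitz with $L_f<\omega_\lambda$. For all $s_0,s_1\in\mathbb R^n$, there is a constant $v\in\mathbb R^n$ such that the solution of $\dot s=-\lambda s+\varphi(s)+v$ with $s(0)=s_0$ satisfies $s(\Delta)=s_1$ and

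$$\int_0^\Delta\|\dot s\|\,dt\le K\|s_1-s_0\|,\qquad K=\frac{3\theta^2}{(\omega_\lambda-L_f)\Delta}.$$

The lemma builds on the theorem of Yorke (1969) that nonconstant periodic orbits of an $L$-Lipschitz vector field have period at least $2\pi/L$. We adapt its proof via Wirtinger's inequality (Busenberg et al., 1986) to orbits that do not close, and then apply degree theory.

Given a model $\mu$ with error at most $\eta$, we use the following predictor. At time $t_k$, when $\hat f_k$ is already fixed, consider

$$\dot{\hat s}=-\lambda\hat s+\mu\big(r(t_k)+B\hat s\big)-\hat f(t),\qquad\hat s(t_k)=s(t_k).\tag{5}$$

With $E=4\Delta\mathrm e^{2\theta}(\eta+2L_fF_d\Delta)$, select any $\hat f_{k+1}$ for which

$$\|\hat s(t_{k+2})\|\le E,\qquad\max_{[t_{k+1},t_{k+2}]}\|\hat s\|\le4KE.\tag{6}$$

**Theorem 2.** Let Assumptions 1–3 hold with a regular clock, and let $\mu$ be locally Lipschitz with $\sup_x\|f(x)-\mu(x)\|\le\eta$. Set $C_*=144\,\theta^3\mathrm e^{2\theta}$ and assume

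$$L_f+C_*\gamma_1<\omega_\lambda.$$

If $e(0)=0$ and $\hat f_0=\mu(x_d(0))$, then (6) is feasible at every step, and every sequence of feasible choices yields

$$\|e(t)\|\le\bar e=C_*\gamma_0\,\frac{\eta+2L_fF_d\Delta}{\omega_\lambda-L_f}\qquad\text{for all }t\ge0.$$

The theorem does not restrict the Lipschitz constant of $\mu$, so a GP mean can be used directly. Suppose that $f$ is $L_f$-Lipschitz on a compact convex set $\mathbb X$ containing the $\bar e$-neighborhood of the reference. Suppose also that a GP error bound, such as that of Lederer et al. (2019), gives $\|f-\mu\|\le\eta$ on $\mathbb X$ with probability at least $1-\delta$. Composing $f$ and $\mu$ with the projection onto $\mathbb X$ makes both properties global. The resulting trajectory stays in $\mathbb X$, so the tracking bound holds for the original plant with the same probability. The time $\Delta$ must cover the solution of (6), whose cost we do not analyze.

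Taking $\mu=f$ and comparing with Theorem 1(a) gives the critical value.

**Corollary 1.** Under Assumption 2 and for $n\ge2$,

$$\omega_\lambda-C_*\gamma_1\le L^*(\Delta)\le\sqrt{\omega^2+\bar\lambda^2}.$$

Thus $L^*(\Delta)=\sqrt{4\pi^2/\Delta^2+\lambda^2}$ for $m=1$. For every $m$ and fixed gains, $L^*(\Delta)=2\pi/\Delta+O(1)$ as $\Delta\to0$.

For $m=1$ and $\lambda\le L_f<\omega_\lambda$, the two theorems also determine the best worst-case error with a perfect model. It equals $L_fF_d\Delta/(\omega_\lambda-L_f)$ up to factors that depend only on $\lambda\Delta$.

## 4 Online Compensation without a Model

Theorem 2 needs a model in advance. In Section 4.1, we replace it by a short window of online measurements that is deleted periodically. The two approaches are compared in Section 4.2.

### 4.1 Tracking Error Guarantees with Periodic Data Deletion

We divide time into episodes of $N$ cycles, all with the same pattern of cycle lengths. In episode $l=0,1,\dots$, the compensation is

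$$\hat f_{lN+k}=\hat f_{lN}-\frac1\Delta\sum_{j=0}^{k-1}\kappa_{kj}\,s(t_{lN+j}),\qquad k=1,\dots,N,\tag{7}$$

with fixed real scalars $\kappa_{kj}$. This rule respects Assumption 3. It stores at most $N$ measurements, uses no derivative measurements, and needs $O(Nn)$ operations per cycle.

**Theorem 3.** Let $\mathbb D\subset\mathbb C$ be a closed disc with real center. For a regular clock, assume that $\mathbb D$ contains no point $2\pi\mathrm ij$ with $j\in\mathbb Z\setminus\{0\}$. For an irregular clock, $\mathbb D$ is arbitrary. Then there are an episode pattern, coefficients $\kappa_{kj}$ and a constant $C$, depending only on $\mathbb D$ and, for an irregular clock, on $\tau$, with the following property.

Consider any $m$, $n$ and $\Delta$, and any plant satisfying Assumptions 1–3 whose Jacobian $\nabla f$ exists and is $H_f$-Lipschitz. Let $e_i(0)=0$ for $i<m$, and set

$$\varrho_0=\|e(0)\|+\Delta\|f(x_d(0))-\hat f_0\|.$$

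If

$$\{z:|z+\lambda\Delta|\le L_f\Delta\}\subset\mathbb D,\qquad C\gamma_1\Delta\le1,\qquad CH_f\Delta(\varrho_0+F_d\Delta)\le1,\tag{8}$$

then the rule (7) ensures

$$\|e(t)\|\le C\gamma_0(\varrho_0+F_d\Delta)\qquad\text{for all }t\ge0.$$

For $m=1$, it moreover ensures $\|e(t)\|\le C\big(\mathrm e^{-t/(C\Delta)}\varrho_0+F_d\Delta\big)$.

The second condition in (8) is void for first-order plants, and the third is void for affine plants.

The mechanism is easiest to see for $\dot s=zs+v$ with $\Delta=1$ and unknown $z$. Waiting for one cycle multiplies the state by $a=\mathrm e^z$, and holding an input multiplies that input by $b=(\mathrm e^z-1)/z$. By feeding measurements back as inputs, the compensator makes the plant evaluate polynomials in $a$ and $b$. Since $bz=a-1$, these include $b^Jz^j\mathrm e^{lz}$ for all $j<J$. Each additional cycle therefore supplies $J$ free coefficients, while the error grows by only a fixed factor. For large $J$, the accuracy of the cancellation improves faster than the plant diverges.

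### 4.2 Comparison between Model-Based and Model-Free Compensation

Suitable choices of the disc relate Theorem 3 to the critical delay.

**Corollary 2.** Let Assumptions 2 and 3 hold.

(a) Let $m=1$. Assume either a regular clock and $L_f<\omega_\lambda$, or an irregular clock and arbitrary $L_f$ and $\Delta$. Then there are one rule (7) and one constant $C$ such that

$$\|e(t)\|\le C\big(\mathrm e^{-t/(C\Delta)}\varrho_0+F_d\Delta\big)$$

for every $n$, every affine $L_f$-Lipschitz $f$, every reference and every initial condition. The bound also holds for nonlinear $L_f$-Lipschitz $f$ whose Jacobian satisfies the last condition in (8).

(b) Let $m$ be arbitrary and fix $\vartheta>0$, with $\vartheta<2\pi$ if the clock is regular. Then one rule (7) satisfies the first two conditions in (8) for all $L_f\le\vartheta/\Delta$, once $\Delta$ is sufficiently small in terms of $\vartheta$, $\tau$ and the gains.

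Part (a) follows by taking $\mathbb D=\{|z+\lambda\Delta|\le L_f\Delta\}$. Part (b) follows by taking a disc centered at zero with radius slightly above $\vartheta$.

For smooth first-order plants near a slow reference, a perfect model thus tolerates no more delay than no model at all. The benefit of the model in Theorem 2 is that it admits fast references and nonsmooth dynamics.

Part (a) also shows that the exponential lower bound of Chen and Hazan (2021) does not carry over to these sampled continuous-time plants. The reason is that the sampled input matrix depends on the unknown dynamics, and (7) exploits this dependence.

## 5 Illustrative Example

Let $m=1$, $n=2$, $\Delta=\lambda=1$ and $x_d=0$, and identify $\mathbb R^2$ with $\mathbb C$. The critical value is $\omega_\lambda\approx6.36$.

First take $f(x)=\mathrm i\pi x$. Without compensation, the error decays like $\mathrm e^{-t}$. Applying the delayed prediction $\hat f_k=f(x(t_{k-1}))$ of a perfect model gives

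$$e(t_{k+1})=a\,e(t_k)-\mathrm i\pi b\,e(t_{k-1}),\qquad a=-\mathrm e^{-1},\quad b=\frac{a-1}{\mathrm i\pi-1}.$$

The product of the characteristic roots has modulus $\pi(1+\mathrm e^{-1})/\sqrt{1+\pi^2}\approx1.30$. Hence, this use of a perfect model destabilizes a stable loop. Since $\pi<\omega_\lambda$, the deterioration is avoidable, and the rule of Corollary 2(a) converges exponentially.

Next take $f(x)=(1+2\pi\mathrm i)x$, whose Lipschitz constant equals $\omega_\lambda$. On the regular clock, $e(t_{k+1})=e(t_k)$ for every compensation. On an irregular clock, Corollary 2(a) again gives exponential convergence, although no cycle has become shorter.

## 6 Conclusions

On a regular clock and with at least two inputs, the critical delay is $2\pi/\sqrt{L_f^2-\lambda^2}$ for first-order plants with $L_f>\lambda$, and it is asymptotic to $2\pi/L_f$ for every order. Under the smoothness and smallness conditions of Theorem 3, a dimension-independent linear rule reaches this limit without a model, and exceeds it by any factor on an irregular clock.

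These results describe what is possible and are not tuned designs. The constant $C_*$ is large, and the coefficients in (7) may strongly amplify errors in the state measurements. The smallest achievable transients, and the exact limit for $m\ge2$ at a fixed $\Delta$, remain open.

## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 1

Identify the first two coordinates of $\mathbb R^n$ with $\mathbb C$. For $0\le\Omega\le\omega$, let $\Gamma$ act as multiplication by $\mathrm i\Omega$ on these coordinates and as zero on the others. Set

$$f(x)=\sum_i\lambda_iq_i+\Gamma q_m.$$

Since $\Gamma$ is skew-symmetric, $\nabla f\,\nabla f^T=\bar\lambda^2I+\Gamma\Gamma^T$. The Lipschitz constant of $f$ is therefore $\sqrt{\bar\lambda^2+\Omega^2}$.

Let $q_{d,1}(t)$ be $F_dt$ times the first unit vector. By (2), $\dot e_m=\Gamma e_m+f(x_d)-\hat f$. The complex coordinate $y$ of $e_m$ thus satisfies

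$$\dot y=\mathrm i\Omega y+\chi F_dt+c(t),$$

where $c$ is constant on each cycle. Here $\chi=\lambda_1$ for $m\ge2$, and $\chi=\lambda_1+\mathrm i\Omega$ for $m=1$.

Multiply by $\mathrm e^{-\mathrm i\omega t}$ and integrate over $[0,t_k]$. The term $c$ drops out, and integration by parts gives

$$y(t_k)-y(0)+\mathrm i(\omega-\Omega)\int_0^{t_k}\mathrm e^{-\mathrm i\omega t}y\,dt=\frac{\mathrm i\chi F_dt_k}{\omega}.$$

Consequently,

$$\max_{t\le t_k}\|e(t)\|\ge\frac{|\chi|F_dt_k}{\omega\big(2+(\omega-\Omega)t_k\big)}.$$

The choice $\Omega=\omega$ proves (a). For (b), take $\Omega=\sqrt{L_f^2-\lambda^2}$, so that $|\chi|=L_f$. Then let $k\to\infty$ and use

$$\omega(\omega-\Omega)\le\omega^2-\Omega^2=\omega_\lambda^2-L_f^2\le\frac{2\theta}{\Delta}(\omega_\lambda-L_f).\qquad\blacksquare$$

### A.2 Proof of Lemma 1

We first bound any solution that joins $s_0$ to $s_1$ under a constant input. Write $p=\dot s$, $d=s_1-s_0$ and $\delta=p(\Delta)-p(0)$. Let $\|\cdot\|_2$ denote the root mean square on $[0,\Delta]$.

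Because $v$ is constant and $L_f+\lambda\le\theta/\Delta$, we have

$$\|\dot p+\lambda p\|\le L_f\|p\|\ \text{ almost everywhere},\qquad\|\delta\|\le\theta\|d\|/\Delta.$$

Define $\ell(t)=d/\Delta+(t/\Delta-1/2)\delta$, so that $\|\ell\|_2\le(1+\theta)\|d\|/\Delta$. The Lipschitz function $q=p-\ell$ has mean zero and equal endpoint values. Parseval's identity gives the first inequality in

$$\omega_\lambda\|q\|_2\le\|\dot q+\lambda q\|_2\le L_f\|q\|_2+(L_f+\lambda)\|\ell\|_2+\frac{\|\delta\|}{\Delta}\le L_f\|q\|_2+\frac{\theta(2+\theta)}{\Delta^2}\|d\|.$$

Since $(\omega_\lambda-L_f)\Delta\le\theta$ and $\theta\ge3$, it follows that

$$\int_0^\Delta\|p\|\,dt\le\Delta\big(\|q\|_2+\|\ell\|_2\big)\le\frac{\theta(3+2\theta)}{(\omega_\lambda-L_f)\Delta}\|d\|\le K\|d\|.$$

For existence, replace $\varphi$ by $\sigma\varphi$ with $\sigma\in[0,1]$, and let $\Phi_\sigma(v)$ be the resulting state at time $\Delta$. This map is jointly continuous in $(\sigma,v)$.

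If $\Phi_\sigma(v)=s_1$, the estimate above keeps the path within $K\|d\|$ of $s_0$. Integrating the differential equation then bounds $v$ uniformly in $\sigma$. On a sufficiently large ball, the Brouwer degree of $\Phi_\sigma$ at $s_1$ is therefore independent of $\sigma$. It equals one for

$$\Phi_0(v)=\mathrm e^{-\lambda\Delta}s_0+\lambda^{-1}(1-\mathrm e^{-\lambda\Delta})v.$$

Hence, $\Phi_1(v)=s_1$ has a solution. $\blacksquare$

### A.3 Proof of Theorem 2

If $E=0$, the system remains at rest. Otherwise set $\bar s=6KE$, and note that $K\ge1$.

On $[t_k,t_{k+2}]$, compare three trajectories that start from $s(t_k)$ and have the same input: the true trajectory $s$, the prediction $\hat s$, and the solution $\tilde s$ of (5) with $f$ in place of $\mu$. The vector field of $\tilde s$ has Lipschitz constant at most $\theta/\Delta$. Grönwall's inequality gives

$$\|\hat s-\tilde s\|\le E_1:=2\Delta\mathrm e^{2\theta}\eta.$$

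As long as $\|s\|$ has not exceeded $\bar s$, Grönwall's inequality and (4) also give

$$\|s-\tilde s\|\le E_2:=4\Delta^2\mathrm e^{2\theta}L_f(F_d+\gamma_1\bar s).$$

Using $L_f\Delta\le\theta$ and the hypothesis on $L_f$, we obtain

$$E_1+E_2\le\frac E2+\frac{72\,\theta^3\mathrm e^{2\theta}\gamma_1}{\omega_\lambda-L_f}E\le E.$$

We show by induction on $k$ that $\|s\|<\bar s$ on $[0,t_{k+1}]$ and $\|s(t_{k+1})\|\le2E$. On the first cycle, $\hat s=0$ by the choice of $\hat f_0$. Thus $\|s\|\le E<\bar s$ there, which is the case $k=0$.

Assume the claim for $k$. Then $\|\tilde s(t_{k+1})\|\le3E$. By Lemma 1, some value $\hat f_{k+1}$ achieves $\tilde s(t_{k+2})=0$ with $\|\tilde s\|\le3KE$ on $[t_{k+1},t_{k+2}]$. This value satisfies (6), which proves feasibility.

For any value satisfying (6), we have $\|s\|\le4KE+E<\bar s$ on this cycle for as long as $\|s\|\le\bar s$. By continuity, $\|s\|$ cannot reach $\bar s$. Moreover, $\|s(t_{k+2})\|\le2E$, which completes the induction.

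Finally, (4) yields $\|e\|\le6\gamma_0KE\le\bar e$. $\blacksquare$

## Appendix B. Proof of Theorem 3

We measure time in units of $\Delta$. Put $\tau_1=1$, and put $\tau_2=1$ for the regular clock and $\tau_2=\tau$ for the irregular clock. For $\alpha\in\{1,2\}$, define the entire functions

$$a_\alpha(z)=\mathrm e^{\tau_\alpha z},\qquad b_\alpha(z)=\frac{a_\alpha(z)-1}{z},\qquad\psi_\alpha=a_\alpha^2+b_\alpha.$$

The zeros of $b_\alpha$ are the points $2\pi\mathrm ij/\tau_\alpha$ with $j\ne0$, and they are simple. For either clock, we can therefore fix a larger closed disc $\mathbb D'$, concentric with $\mathbb D$, on which $b_1$ and $b_2$ have no common zero.

A holomorphic function is called *real* if it is real on the real axis. All spans are taken over $\mathbb R$, and $\|\cdot\|_{\mathbb D}$ denotes the supremum norm on $\mathbb D$.

### B.1 Approximation by Exponential Polynomials

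Let

$$\mathcal E_\alpha(J,\nu)=\operatorname{span}\{z^ja_\alpha^l:\ 0\le j<J,\ 0\le l<\nu\}.$$

The next lemma shows that a fixed $J$ achieves any prescribed exponential rate in $\nu$. The construction is in the spirit of Hermite–Padé approximation of exponentials.

**Lemma 2.** For every $c_0>0$ there is a $J$ with the following property. For all sufficiently large $\nu$, both values of $\alpha$, and every real $h$ holomorphic near $\mathbb D'$, some $h^\circ\in\mathcal E_\alpha(J,\nu)$ satisfies

$$\|h-h^\circ\|_{\mathbb D}\le\mathrm e^{-c_0\nu}\|h\|_{\mathbb D'}.$$

*Proof.* The spaces grow with $J$, so we may treat each $\alpha$ separately. They are invariant under real translations of $z$. After translating and rescaling, we may assume that $\tau_\alpha=1$ and that the discs are centered at zero with radii $\rho<\rho'$. Normalize $\|h\|_{\mathbb D'}=1$.

Choose an integer $Q\ge\rho'$ with $(\rho/\rho')^Q\le\mathrm e^{-c_0-1}$. The Taylor coefficients of $h$ are real and satisfy $|h_q|\le\rho'^{-q}$. Discarding the terms of degree $q\ge Q\nu$ changes $h$ on $\mathbb D$ by at most $\mathrm e^{-(c_0+1)\nu}/(1-\rho/\rho')$.

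Let $\Pi_z(t)$ be the polynomial of degree less than $J\nu$ that interpolates $t\mapsto\mathrm e^{tz}$ with multiplicity $J$ at $t=0,\dots,\nu-1$. Its coefficients are fixed real combinations of the data $z^j\mathrm e^{lz}$. Hence, each function $z\mapsto\Pi_z^{(q)}(0)$ belongs to $\mathcal E_\alpha(J,\nu)$.

With $w(t)=\prod_{l=0}^{\nu-1}(t-l)^J$, Hermite's remainder formula (Davis, 1963) reads

$$\mathrm e^{tz}-\Pi_z(t)=\frac1{2\pi\mathrm i}\oint_{|u|=5\nu}\frac{w(t)}{w(u)}\,\frac{\mathrm e^{uz}}{u-t}\,du.$$

For $|t|\le\nu$, we have $|w(t)|\le(2\nu)^{J\nu}$ and $|w(u)|\ge(4\nu)^{J\nu}$. For $z\in\mathbb D$, the remainder is therefore at most $\frac54\,2^{-J\nu}\mathrm e^{5\rho\nu}$. For $q<Q\nu$, Cauchy's estimate and $q!\le(Q\nu)^q$ give

$$|z^q-\Pi_z^{(q)}(0)|\le\tfrac54\,Q^q\,2^{-J\nu}\mathrm e^{5\rho\nu}.$$

Set $h^\circ(z)=\sum_{q<Q\nu}h_q\Pi_z^{(q)}(0)$. Its distance from the truncated Taylor series is at most

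$$\tfrac54\,Q\nu\,\Big[(Q/\rho')^Q\,\mathrm e^{5\rho}\,2^{-J}\Big]^\nu.$$

Choose $J$ so that the bracket is at most $\mathrm e^{-c_0-1}$. For large $\nu$, the two errors sum to at most $\mathrm e^{-c_0\nu}$. $\blacksquare$

Let $\beta=\tau_2\max_{\mathbb D'}|z|$, so that $|a_\alpha|^{\pm1}\le\mathrm e^\beta$ on $\mathbb D'$. We now fix $J$ from Lemma 2 with $c_0=2\beta+1$, and define for $R>2J$

$$\mathcal W_\alpha(R)=b_\alpha^J\,\mathcal E_\alpha(J,R-2J).$$

**Lemma 3.** Let $g$, $F_0$ and $F_1$ be real entire functions, and assume that $g$ does not vanish at any zero of $b_1$ in $\mathbb D'$. As $R\to\infty$, the distance in $\|\cdot\|_{\mathbb D}$ from $F_0+(a_1a_2)^RF_1$ to the space $a_2^R\mathcal W_1(R)+g\mathcal W_2(R)$ tends to zero.

*Proof.* The zeros of $b_1$ in $\mathbb D'$ form a finite set that is closed under conjugation, and $gb_2^J$ does not vanish on it. By Hermite interpolation, there is a real polynomial $u_2$ such that $1-gb_2^Ju_2$ vanishes to order $J$ on this set. Then $u_1=(1-gb_2^Ju_2)/b_1^J$ is real and holomorphic near $\mathbb D'$.

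Writing $F=F_0+(a_1a_2)^RF_1$, we have

$$F=a_2^Rb_1^Jh_1+gb_2^Jh_2,\qquad h_1=a_2^{-R}u_1F,\quad h_2=u_2F.$$

Here $\|h_1\|_{\mathbb D'}=O(\mathrm e^{\beta R})$ and $\|h_2\|_{\mathbb D'}=O(\mathrm e^{2\beta R})$, with constants independent of $R$. Replace $h_1$ and $h_2$ by their approximations from Lemma 2 with $\nu=R-2J$. The resulting error is $O(\mathrm e^{2\beta R-(2\beta+1)(R-2J)})$, which tends to zero. $\blacksquare$

The following identity makes these approximations realizable by feedback.

**Lemma 4.** Let $V$ be either $\{\psi_\alpha^j\}_{0\le j<J}$ or $\{1\}\cup\{b_\alpha\psi_\alpha^j\}_{0\le j<J}$. Then

$$\mathcal W_\alpha(R)\subset\operatorname{span}\{a_\alpha^l\,b_\alpha\,\phi:\ 0\le l<R,\ \phi\in V\}.$$

*Proof.* We omit the index $\alpha$. Since $b=\psi-a^2$, each power $b^i$ with $i<J$ is a combination of elements of $V$ whose coefficients are polynomials in $a$ of degree at most $2i$. For $j<J$ and $l<R-2J$, the identity $bz=a-1$ gives

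$$b^Jz^ja^l=b\cdot b^{J-1-j}(a-1)^ja^l.$$

After expanding $b^{J-1-j}$, the degree in $a$ is at most $2(J-1-j)+j+l<R$. $\blacksquare$

### B.2 Construction of the Episode

Consider the scalar test plant $\dot s=zs+c+v$, where $z$ and $c$ are unknown constants and $v=v_k$ on cycle $k$. Write

$$s_k=s(t_k),\qquad p_k=zs_k+c+v_k,\qquad d_k=s_{k+1}-s_k.$$

If cycle $k$ has length $\tau_\alpha$, then

$$d_k=b_\alpha p_k,\qquad p_{k+1}=a_\alpha p_k+v_{k+1}-v_k.\tag{9}$$

A *program* consists of $N$ cycle lengths and of inputs $v_0=0$ and $v_k=\sum_{j<k}\kappa_{kj}s_j$ for $1\le k\le N$. It maps $(s_0,p_0)$ to $(s_N,p_N)$ by a $2\times2$ *transfer matrix* of real entire functions of $z$. Programs can be concatenated by absorbing $v_N$ into $c$. The result is again a program, and the transfer matrices multiply.

**Lemma 5.** For every $\varepsilon>0$, there is a program whose transfer matrix has all entries bounded by $\varepsilon$ on $\mathbb D$.

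*Proof.* We construct one program that reduces the velocity $p$ and another that moves a plant at rest to the origin.

*Step 1: braking.* The increment $v_k-v_{k-1}$ may be any combination of the differences $d_j$ with $j\le k-2$.

Start with $2J$ cycles of length $\tau_1$, followed by $2J$ cycles of length $\tau_2$. During these cycles, set $v_{2j+1}=v_{2j}$ and $v_{2j+2}=v_{2j+1}+d_{2j}$. By (9), each pair of cycles multiplies $p$ by $\psi_\alpha$. With $g=\psi_1^J$, we thus record two families of values,

$$d_{2j}=b_1\psi_1^j\,p_0,\qquad d_{2J+2j}=g\,b_2\psi_2^j\,p_0,\qquad0\le j<J,$$

and reach $p_{4J}=g\psi_2^Jp_0$. At every zero of $b_1$ we have $a_1=1$, and hence $g=1$.

Continue with $R$ cycles of length $\tau_1$, each followed by an increment from the span of the first family. Then use $R$ cycles of length $\tau_2$, each followed by an increment from the span of the second family. By (9) and Lemma 4, we can achieve $p_N=Pp_0$ for any

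$$P\in(a_1a_2)^Rg\psi_2^J+a_2^R\mathcal W_1(R)+g\mathcal W_2(R).$$

Lemma 3 provides a choice with $\|P\|_{\mathbb D}\le1/2$. Since the program uses only differences, its transfer matrix has the form

$$M_{\rm b}=\begin{bmatrix}1&D\\0&P\end{bmatrix}$$

with an entire function $D$.

*Step 2: steering.* We design a program for the initial condition $(s_0,p_0)=(1,0)$. The displacement $\xi_k=s_k-s_0$ satisfies

$$\xi_{k+1}=a_\alpha\xi_k+b_\alpha v_k,\qquad\xi_0=0.$$

The input $v_k$ may be any combination of $s_0=1$ and the values $\xi_j$ with $j<k$.

Use $J$ pairs of cycles of length $\tau_1$, with input zero in the first cycle of each pair. In the second cycle of the first pair, apply $s_0$. In the second cycle of each later pair, apply the value of $\xi$ at the start of that pair. This records $b_1\psi_1^j$ for $0\le j<J$.

Repeat the same procedure with cycle length $\tau_2$. This records $\tilde g\psi_2^j$ for $0\le j<J$, where

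$$\tilde g=a_2^2b_1\psi_1^{J-1}+b_2.$$

At the zeros of $b_1$ in $\mathbb D'$, we have $\tilde g=b_2\ne0$.

A *correction block* consists of $R$ cycles of length $\tau_1$ with inputs in the span of $1$ and the $b_1\psi_1^j$, followed by $R$ cycles of length $\tau_2$ with inputs in the span of the $\tilde g\psi_2^j$. By Lemma 4, it can turn the current displacement $\xi$ into any element of

$$(a_1a_2)^R\xi+a_2^R\mathcal W_1(R)+\tilde g\mathcal W_2(R).$$

By Lemma 3, a sufficiently long block brings $\xi$ arbitrarily close on $\mathbb D$ to any given real entire function.

Use one block to bring $\xi$ close to the function $z$, and record the resulting value $\xi^*$. Use a second block to bring $\xi$ close to $-1$, and finish with $v_N=\xi^*$. Then both $s_N=1+\xi_N$ and $p_N=z\xi_N+\xi^*$ are small. The first column of the transfer matrix $M_{\rm s}$ can therefore be made arbitrarily small on $\mathbb D$.

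*Step 3: concatenation.* Run the braking program $q$ times and then the steering program. The transfer matrix is

$$M_{\rm s}M_{\rm b}^q=M_{\rm s}\begin{bmatrix}1&D(1+P+\dots+P^{q-1})\\0&P^q\end{bmatrix}.$$

The upper right entry of $M_{\rm b}^q$ is bounded by $2\|D\|_{\mathbb D}$ for every $q$. First choose $M_{\rm s}$ with its first column bounded by $\varepsilon/(2+4\|D\|_{\mathbb D})$. Then choose $q$ so large that $2^{-q}$ times its second column is bounded by $\varepsilon/2$. $\blacksquare$

The change of coordinates from $(s,p)$ to $(s,p-zs)$ and its inverse are bounded on $\mathbb D$. We can therefore fix a program for which the matrix $M(z)$ mapping $(s_0,c)$ to $(s_N,c+v_N)$ has all entries bounded by $1/8$ on $\mathbb D$. This program defines the episode and the coefficients in (7). Let $T$ be its duration.

### B.3 The Nonlinear Closed Loop

Rescaling time in (3) and (4) multiplies $f$, $\hat f$, $\lambda$, $L_f$, $H_f$, $F_d$ and $\gamma_1$ by $\Delta$. We keep the same symbols for the rescaled quantities. Let $z_c$ and $\rho$ be the center and radius of $\mathbb D$. The first condition in (8) becomes $L_f+|\lambda+z_c|\le\rho$.

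In episode $l$, set

$$Z=\nabla f(r(lT))B-\lambda I,\qquad c_l=f(r(lT))-\hat f_{lN},\qquad v=\hat f_{lN}-\hat f.$$

Define $\varrho_l=\|s(lT)\|+\|c_l\|$, which agrees with $\varrho_0$ for $l=0$. If $\|\dot r\|\le F$, then (3) takes the form

$$\dot s=Zs+c_l+v+w,\qquad\|w\|\le\rho TF+\tfrac12H_f\|s\|^2.\tag{10}$$

Since all coefficients $\kappa_{kj}$ are scalars, the episode acts as $M(Z)$ when $w=0$. Von Neumann's inequality (von Neumann, 1951) states that $\|h(Z)\|\le\|h\|_{\mathbb D}$ for every entire $h$ whenever $\|Z-z_cI\|\le\rho$. This condition holds here, so each block of $M(Z)$ has norm at most $1/8$.

Variation of constants over the $N$ cycles now gives a constant $C_1\ge1$, depending only on $\mathbb D$ and the program, such that

$$\|s(t)\|\le C_1\Big(\varrho_l+\sup_{[lT,t]}\|w\|\Big)\quad\text{during the episode},\tag{11}$$

$$\varrho_{l+1}\le\tfrac14\varrho_l+C_1\sup_{[lT,(l+1)T]}\|w\|+\rho TF.\tag{12}$$

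The last term in (12) accounts for the change of $f(r)$ during the episode.

Put

$$C_2=14C_1^2(1+\rho T),\qquad\bar s=3C_2(\varrho_0+F_d),\qquad F=F_d+\gamma_1\bar s.$$

If $\bar s=0$, the system is at rest, so assume $\bar s>0$. For sufficiently large $C$, the remaining conditions in (8) imply $C_2\gamma_1\le1/3$ and $H_f\bar s\le1/(4C_1^2)$.

Consider the trajectory up to the first time at which $\|s\|=\bar s$. Until then, (4) gives $\|\dot r\|\le F$, and (10) gives

$$\|w\|\le\rho TF+\frac{\|s\|}{8C_1^2}.$$

Inserting this into (11) shows that $\|s\|\le2C_1(\varrho_l+\rho TF)$ in episode $l$. For each completed episode, (12) then yields

$$\varrho_{l+1}\le\tfrac12\varrho_l+3C_1\rho TF.$$

Thus $\varrho_l\le2^{-l}\varrho_0+6C_1\rho TF$, and in episode $l$,

$$\|s(t)\|\le C_2\big(2^{-l}\varrho_0+F_d+\gamma_1\bar s\big)\le\tfrac23\bar s.\tag{13}$$

Hence, $\|s\|$ never reaches $\bar s$, and (4) gives $\|e\|\le\gamma_0\bar s$ for all times.

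For $m=1$, we have $s=e$ and $\gamma_1=0$. Since $l\ge t/T-1$, the first inequality in (13) gives the exponential bound. Returning to the original time unit and enlarging $C$ completes the proof. $\blacksquare$

## References

- S. Busenberg, D. Fisher and M. Martelli. Better bounds for periodic solutions of differential equations in Banach spaces. *Proceedings of the AMS*, 98, 1986.
- X. Chen and E. Hazan. Black-box control for linear dynamical systems. *Conference on Learning Theory*, 2021. arXiv:2007.06650.
- X. Dai, A. Lederer, Z. Yang and S. Hirche. Can learning deteriorate control? Analyzing computational delays in Gaussian process-based event-triggered online learning. *Learning for Dynamics and Control*, 2023. arXiv:2305.08169.
- X. Dai, A. Lederer, Z. Yang, S. Zhang, L. Wan, Y. Tang and S. Hirche. Event-triggered control and online learning for networked systems under computational delays. arXiv:2608.29576, 2026.
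- P. J. Davis. *Interpolation and Approximation*. Blaisdell, 1963.
- P. T. Kabamba. Control of linear systems using generalized sampled-data hold functions. *IEEE Transactions on Automatic Control*, 32, 1987.
- R. E. Kalman, Y. C. Ho and K. S. Narendra. Controllability of linear dynamical systems. *Contributions to Differential Equations*, 1, 1963.
- I. Karafyllis and M. Krstic. Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold. *IEEE Transactions on Automatic Control*, 57, 2012.
- P. P. Khargonekar, K. Poolla and A. Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. *IEEE Transactions on Automatic Control*, 30, 1985.
- A. Lederer, J. Umlauft and S. Hirche. Uniform error bounds for Gaussian process regression with application to safe control. *Advances in Neural Information Processing Systems*, 2019.
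- D. E. Miller. A new approach to model reference adaptive control. *IEEE Transactions on Automatic Control*, 48, 2003.
- J. von Neumann. Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. *Mathematische Nachrichten*, 4, 1951.
- A. Shakouri, M. Heidema and H. J. van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.
- J. Umlauft and S. Hirche. Feedback linearization based on Gaussian processes with event-triggered online learning. *IEEE Transactions on Automatic Control*, 65, 2020.
- F. Xue and L. Guo. On limitations of the sampled-data feedback for nonparametric dynamical systems. *Journal of Systems Science and Complexity*, 15, 2002.
- J. A. Yorke. Periods of periodic solutions and the Lipschitz constant. *Proceedings of the AMS*, 22, 1969.
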